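# A Short Proof of the Regret Ratio Guarantee for Multi-Objective Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization asks for $k$ solutions that nearly maximize every non-negative weighted sum of $d$ submodular objectives. Feng and Qian (2021) proposed the RRMS algorithm, which calls a single-objective $\alpha$-approximation algorithm on a grid of weights, and bounded its regret ratio by $1-\alpha+O(\sqrt{d-1}\cdot(\frac{d}{k-d})^{\frac{1}{d-1}})$. In this paper, we prove this bound by rounding one vector and applying the Cauchy–Schwarz inequality once. The original proof treats two families of tangents as constants. Our constant is explicit, and it is $O(1)$ as soon as the first family is bounded. We also show that RRMS admits no instance-independent constant, and that the same argument gives the constant 4 on every instance after a small change of the weights.

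## Introduction

Many selection tasks involve several submodular objectives, such as the coverage and the diversity of a summary. Usually no single solution is best for all of them. Soma and Yoshida (2017) therefore asked for a set of at most $k$ solutions that contains a good answer for every weighting of the $d$ objectives. The worst relative loss over all weightings is called the regret ratio. Given an $\alpha$-approximation algorithm for one objective, their POLYTOPE algorithm attains $1-\alpha+O(1/k)$ when $d=2$.

Feng and Qian (2021) treated general $d$ with the RRMS algorithm. Their analysis has three parts. It projects a grid from the hypercube to the unit sphere and bounds the covering angle, using an estimate of Agarwal, Har-Peled, and Varadarajan (2004). It then proves the triangle inequality for angles by a matrix computation. Finally, it expands two ratios of cosines and treats the resulting tangents as constants. Later, Wang, Zheng, and Meng (2023) obtained a better dependence on $k$ for a different algorithm, HS-RRM, using $\epsilon$-kernels, $\delta$-nets and hitting sets.

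The simplest related argument that we know is the net argument for regret minimization in databases (Agarwal et al. 2017; Zheng et al. 2022, Lemma 4.1). It rescales the data, takes a $\delta$-net of the sphere, converts angles to distances, and uses the Cauchy–Schwarz inequality to transfer the scores of the best point and of the selected point between neighboring weights. We take the use of Cauchy–Schwarz from that argument. Applied to RRMS, however, it still requires the spherical covering lemma. It also loses a factor $\sqrt d$, because the largest entry of a unit vector may be only $1/\sqrt d$.

In this paper, we avoid the sphere. We scale a weight vector so that its largest entry is 1. Its neighbor in the grid is then found by rounding, and the entry 1 gives a lower bound on the optimum with no loss in $d$. We also write the approximation guarantee as the sign of one inner product, so that a single estimate completes the proof. No lemma or cited result is needed. The Discussion, on which the proof does not depend, shows that our statement implies the original one and examines the hidden constant.

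## Preliminaries

Let $V$ be a finite set, $\mathcal C\subseteq 2^V$ the family of feasible solutions, and $f_1,\dots,f_d:2^V\to\mathbb R_+$ submodular functions. Write $\boldsymbol f(X)=(f_1(X),\dots,f_d(X))$. For $\boldsymbol w\in\mathbb R_+^d$, the function $f^{\boldsymbol w}(X)=\boldsymbol w\cdot\boldsymbol f(X)$ is again submodular. All norms are Euclidean.

**Definition 1** (Regret Ratio (Soma and Yoshida 2017)). *The regret ratio of a non-empty set $S\subseteq\mathcal C$ is*

$$\mathrm{rr}(S)=\max_{\boldsymbol w\in\mathbb R_+^d\setminus\{\boldsymbol 0\}}\left(1-\frac{\max_{Y\in S}f^{\boldsymbol w}(Y)}{\max_{X\in\mathcal C}f^{\boldsymbol w}(X)}\right).\tag{1}$$

The expression in parentheses lies in $[0,1]$ and does not change when $\boldsymbol w$ is multiplied by a positive number. The definition presupposes that no $f_i$ vanishes on all of $\mathcal C$. We can therefore set

$$R=\max_{X\in\mathcal C}\|\boldsymbol f(X)\|,\qquad \rho=\min_{i}\max_{X\in\mathcal C}f_i(X)>0,\qquad \kappa=R/\rho\ge 1.$$

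The number $\kappa$ depends only on the instance, and not on $k$ or on the algorithm.

We are given an algorithm $\mathcal A$ with approximation ratio $\alpha\in(0,1]$. On input $f^{\boldsymbol u}$, it returns $Y\in\mathcal C$ such that $f^{\boldsymbol u}(Y)\ge\alpha f^{\boldsymbol u}(X)$ for all $X\in\mathcal C$. Equivalently,

$$\boldsymbol u\cdot\big(\alpha\boldsymbol f(X)-\boldsymbol f(Y)\big)\le0\qquad\text{for all }X\in\mathcal C.\tag{2}$$

This condition does not depend on the length of $\boldsymbol u$ either.

## The RRMS Algorithm

In this section, we restate the algorithm of Feng and Qian (2021) in coordinates. For $k>d\ge2$, let

$$\tau=\Big(\frac d{k-d}\Big)^{\frac1{d-1}},\qquad m=\lfloor1/\tau\rfloor .$$

RRMS cuts each facet $\{\boldsymbol x\in[0,1]^d: x_j=1\}$ into $m^{d-1}$ equal cubes and takes their centers. These centers form the set $P$ of vectors having one entry equal to 1 and all other entries in $\{\frac1{2m},\frac3{2m},\dots,\frac{2m-1}{2m}\}$. Thus $|P|=dm^{d-1}\le k-d$, and $P$ is empty if $m=0$.

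**Algorithm 1** RRMS

1. For each $i$, run $\mathcal A$ on $f_i$ and call the result $X_i$.
2. For each $\boldsymbol u\in P$, run $\mathcal A$ on $f^{\boldsymbol u/\|\boldsymbol u\|}$.
3. Run $\mathcal A$ for $k-d-|P|$ further random non-negative unit weight vectors.
4. Return the set $S$ of all solutions found.

## Theoretical Analysis

In this section, we prove the main theorem of Feng and Qian (2021), with its constant written out.

**Theorem 1.** *For every instance and all $k>d\ge2$, the output $S$ of RRMS satisfies*

$$\mathrm{rr}(S)\le1-\alpha+2\kappa\sqrt{d-1}\cdot\Big(\frac d{k-d}\Big)^{\frac1{d-1}}.$$

For $d=1$, line 1 of the algorithm already gives $\mathrm{rr}(S)\le1-\alpha$. For $d=2$, the last term is $4\kappa/(k-2)$.

The idea is that the inner product in Eq. (2) is non-positive at a grid point, so it is at most slightly positive nearby.

*Proof.* If $m=0$, then $\tau>1$ and the bound exceeds 1. So let $m\ge1$, which gives $1/m\le2\tau$.

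Take any $\boldsymbol w$ in Eq. (1), and scale it so that its largest entry is $w_j=1$. Rounding each other entry to a nearest element of $\{\frac1{2m},\dots,\frac{2m-1}{2m}\}$ moves it by at most $\frac1{2m}$. This yields $\boldsymbol u\in P$ with $\|\boldsymbol w-\boldsymbol u\|\le\frac{\sqrt{d-1}}{2m}$.

Let $Y\in S$ be the solution found for $\boldsymbol u$, let $X$ maximize $f^{\boldsymbol w}$ over $\mathcal C$, and put $\boldsymbol z=\alpha\boldsymbol f(X)-\boldsymbol f(Y)$. Then $\|\boldsymbol z\|\le2R$, and $\boldsymbol u\cdot\boldsymbol z\le0$ by Eq. (2). By the Cauchy–Schwarz inequality,

$$\alpha f^{\boldsymbol w}(X)-f^{\boldsymbol w}(Y)=\boldsymbol w\cdot\boldsymbol z\le(\boldsymbol w-\boldsymbol u)\cdot\boldsymbol z\le\frac{R\sqrt{d-1}}{m}.\tag{3}$$

Since $w_j=1$, we have $f^{\boldsymbol w}\ge f_j$, and hence $f^{\boldsymbol w}(X)\ge\rho$. Dividing Eq. (3) by $f^{\boldsymbol w}(X)$ gives

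$$1-\frac{f^{\boldsymbol w}(Y)}{f^{\boldsymbol w}(X)}\le1-\alpha+\frac{\kappa\sqrt{d-1}}m.\tag{4}$$

As $\boldsymbol w$ was arbitrary and $1/m\le2\tau$, the theorem follows. □

## Discussion

### Comparison with the Original Constant

In the last step of their proof, Feng and Qian (2021) absorb two quantities into the $O(\cdot)$. The first is $\tan\gamma_{\boldsymbol w}$, where $\gamma_{\boldsymbol w}$ is the angle between $\boldsymbol w$ and the objective vector of a maximizer of $f^{\boldsymbol w}$ over $\mathcal C$. The second is the corresponding tangent for a sampled weight and a maximizer over $S$. A bound on the first alone already bounds $\kappa$.

**Proposition 1.** *If $\tan\gamma_{\boldsymbol w}\le T$ for all non-zero $\boldsymbol w\in\mathbb R_+^d$, then $\kappa\le4\sqrt{1+T^2}$.*

*Proof.* Let $K=\sqrt{1+T^2}$. Choose a solution $Z$ attaining $R$ and an index $i$ attaining $\rho$. Put $\boldsymbol w=\boldsymbol e_i+\boldsymbol f(Z)/(2KR)$, where $\boldsymbol e_i$ is the $i$-th basis vector, and let $X$ be the maximizer defining $\gamma_{\boldsymbol w}$. Since $\|\boldsymbol w\|\ge1$ and $\cos\gamma_{\boldsymbol w}\ge1/K$, we have $\|\boldsymbol f(X)\|\le Kf^{\boldsymbol w}(X)$. Hence

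$$\frac R{2K}\le f^{\boldsymbol w}(Z)\le f^{\boldsymbol w}(X)\le\rho+\frac{\|\boldsymbol f(X)\|}{2K}\le\rho+\frac{f^{\boldsymbol w}(X)}2.$$

It follows that $f^{\boldsymbol w}(X)\le2\rho$, and so $R\le4K\rho$. □

Thus Theorem 1 gives the original bound whenever the original proof does, with no additional factor in $d$. It needs neither a bound on the second tangent nor the assumption that $k$ is much larger than $d$.

### The Dependence on the Instance Is Necessary

If the $O(\cdot)$ is read as hiding an instance-independent constant, the bound is false for RRMS, even when $d=2$.

**Proposition 2.** *Let $d\ge2$, $m\ge1$, $k=d+dm^{d-1}$ and $0<\epsilon\le1/4$. There is an instance with modular objectives on which RRMS with $\alpha=1$ has regret ratio at least $4\epsilon/5$. If $\epsilon\ge\frac{d-1}{16m}$, this instance also satisfies $\kappa\sqrt{d-1}/m\le23\epsilon$.*

*Proof.* Let $V=\{a,b,c\}$, $\mathcal C=\{X\subseteq V:|X|\le1\}$ and $s=8m\epsilon/(d-1)$. Define additive objectives by

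$$\boldsymbol f(\{a\})=(1,0,\dots,0),\quad \boldsymbol f(\{b\})=(1-\epsilon,s,\dots,s),\quad \boldsymbol f(\{c\})=(1-4\epsilon,2s,\dots,2s).$$

Line 1 of RRMS returns only $\{a\}$ and $\{c\}$, and line 3 makes no calls. All entries of any $\boldsymbol u\in P$ lie in $[\frac1{2m},1]$, so

$$f^{\boldsymbol u}(\{c\})-f^{\boldsymbol u}(\{b\})\ge-3\epsilon+\frac{(d-1)s}{2m}=\epsilon>0.$$

Therefore $\{b\}\notin S$. For $\boldsymbol w=(1,\frac1{4m},\dots,\frac1{4m})$, the solutions $\{a\},\{b\},\{c\}$ have values $1,1+\epsilon,1$. Hence $\mathrm{rr}(S)\ge\epsilon/(1+\epsilon)\ge4\epsilon/5$.

If $\epsilon\ge\frac{d-1}{16m}$, then $2s\ge1$. In that case $\rho=1$ and $R^2\le1+4s^2(d-1)\le8s^2(d-1)$, which gives $\kappa\sqrt{d-1}/m\le16\sqrt2\,\epsilon\le23\epsilon$. □

With $\epsilon=1/4$, the regret ratio is at least $1/5$ for arbitrarily large $k$, whereas $\sqrt{d-1}\,\tau$ tends to 0 for fixed $d$. The second assertion shows that, for $\alpha=1$, the error term in Eq. (4) is attained within a factor of 29.

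### An Absolute Constant

The dependence on the instance disappears if the weights are changed. After line 1, set $g_i=f_i/f_i(X_i)$. In line 2, run $\mathcal A$ on $g^{\boldsymbol u}=\sum_iu_ig_i$ for each $\boldsymbol u$ having one entry equal to 1 and all others in $\{(l/m)^2: l=0,\dots,m-1\}$. The number of calls is the same as before.

Rescaling is standard in regret minimization (Nanongkai et al. 2010; Agarwal et al. 2017), and Helfrich et al. (2022) use a non-uniform weight grid with geometric spacing. Our estimate for the squared grid follows the familiar way of bounding total variation distance by Hellinger distance.

**Theorem 2.** *For every instance and all $k>d\ge2$, the output $S$ of the modified algorithm satisfies*

$$\mathrm{rr}(S)\le1-\alpha+4\sqrt{d-1}\cdot\Big(\frac d{k-d}\Big)^{\frac1{d-1}}.$$

*Proof.* As before, we may assume $m\ge1$. The $g_i$ have the same non-negative combinations as the $f_i$, so they define the same regret ratio. Moreover, $g_i(X_i)=1$ and $0\le g_i\le1/\alpha$ on $\mathcal C$.

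Scale $\boldsymbol w$ so that its largest entry is $w_j=1$, and set $u_j=1$. For $i\ne j$, choose $l\in\{0,\dots,m-1\}$ with $\frac lm\le\sqrt{w_i}\le\frac{l+1}m$, and set $u_i=(l/m)^2$. Then

$$0\le w_i-u_i=(\sqrt{w_i}-\sqrt{u_i})(\sqrt{w_i}+\sqrt{u_i})\le2\sqrt{w_i}/m.$$

Let $Y$ be the solution found for $\boldsymbol u$. Let $X$ maximize $g^{\boldsymbol w}$ over $\mathcal C$, with value $M\ge g_j(X_j)=1$. Starting as in Eq. (3), we obtain

$$\begin{aligned}\alpha M-g^{\boldsymbol w}(Y)&\le(\boldsymbol w-\boldsymbol u)\cdot\big(\alpha\boldsymbol g(X)-\boldsymbol g(Y)\big)\le\frac{2\alpha}m\sum_{i\ne j}\sqrt{w_i}\,g_i(X)\\&\le\frac{2\sqrt{d-1}}m\Big(\sum_{i\ne j}w_i\,\alpha^2g_i(X)^2\Big)^{1/2}\le\frac{2\sqrt{d-1}}m\sqrt M.\end{aligned}$$

The second inequality uses $\boldsymbol w-\boldsymbol u\ge\boldsymbol 0$ and $\boldsymbol g(Y)\ge\boldsymbol 0$, the third is Cauchy–Schwarz, and the last uses $\alpha^2g_i(X)\le1$. Dividing by $M\ge\sqrt M$ and using $1/m\le2\tau$ completes the proof. □

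## Conclusion

We have shown that the guarantee of RRMS follows from one rounding step and one inequality, once weights are normalized by their largest entry. The proof identifies the hidden constant as a ratio of objective scales. This dependence is unavoidable for RRMS, and it is removed by rescaling the objectives and using a squared grid. Submodularity serves only to supply $\mathcal A$, so both theorems hold for any non-negative objectives whose weighted sums can be approximately maximized.

## References

Agarwal, P. K.; Har-Peled, S.; and Varadarajan, K. R. 2004. Approximating extent measures of points. *Journal of the ACM* 51(4): 606–635.

Agarwal, P. K.; Kumar, N.; Sintos, S.; and Suri, S. 2017. Efficient algorithms for k-regret minimizing sets. arXiv:1702.01446.

Feng, C.; and Qian, C. 2021. Multi-objective submodular maximization by regret ratio minimization with theoretical guarantee. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence (AAAI'21)*.

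Helfrich, S.; Herzel, A.; Ruzika, S.; and Thielen, C. 2022. An approximation algorithm for a general class of multi-parametric optimization problems. *Journal of Combinatorial Optimization* 44. arXiv:2109.10076.

Nanongkai, D.; Das Sarma, A.; Lall, A.; Lipton, R. J.; and Xu, J. 2010. Regret-minimizing representative databases. *Proceedings of the VLDB Endowment* 3(1): 1114–1124.

Soma, T.; and Yoshida, Y. 2017. Regret ratio minimization in multi-objective submodular function maximization. In *Proceedings of the 31st AAAI Conference on Artificial Intelligence (AAAI'17)*, 905–911.

Wang, Y.; Zheng, J.; and Meng, F. 2023. Improved algorithm for regret ratio minimization in multi-objective submodular maximization. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence (AAAI'23)*.

Zheng, J.; Ma, Y.; Ma, W.; Wang, Y.; and Wang, X. 2022. Happiness maximizing sets under group fairness constraints (technical report). arXiv:2208.06553.
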